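# Critical Remainders for a Single Constrained 0-1 MIP Set Intersected with a Conflict Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the mixed 0-1 set defined by $s+c\sum_{i\in N_1}x_i\ge d$, $s\ge 0$, and the vertex packing constraints of a conflict graph $G$. The known families of inequalities for this set are affine in the remainder of $d$ modulo $c$ and stay valid whatever its size. The question is when the convex hull behaves in the same way.

A non-integer ratio $d/c$ is called critical if the hull has a facet that disappears under every small change of $d$. Let $a$ be the independence number of $G[N_1]$. The ratios that are critical for some graph are shown to be exactly the non-integer rationals in $(1,a-1)$. Those that are critical for some chordal graph are exactly the non-integer rationals in $(2,a-2)$.

In particular, for chordal graphs and $c<d<2c$, the hull is obtained by interpolating between the cases $d=c$ and $d=2c$. Every non-chordal graph can be made to violate this property by adding at most five simplicial nodes and choosing $N_1$ suitably. For $2c<d<3c$, the largest number of critical ratios of an interval graph on $n$ nodes is $2^{\Theta(n)}$.

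*Keywords:* mixed integer rounding; conflict graph; facet; chordal graph; parametric right-hand side

## 1. Introduction

In a mixed integer rounding (MIR) inequality, the remainder enters as a coefficient, and its size has no effect on the shape of the inequality. This paper determines how far that property survives when the binary variables are subject to pairwise conflicts.

Let $G=(N,E)$ be a graph with $n$ nodes, let $N_1\subseteq N$ and $c,d>0$, and write $x(S)=\sum_{i\in S}x_i$. Let $X$ be the set of points $(s,x)\in\mathbb R\times\{0,1\}^N$ such that

$$s+c\,x(N_1)\ge d,\qquad s\ge 0,\qquad x_i+x_j\le 1\quad(\{i,j\}\in E).\tag{1}$$

Denote the convex hull of $X$ by $P$ and the vertex packing polytope of $G$ by $P_{VP}$. Put

$$\delta=d/c,\qquad k=\lceil\delta\rceil,\qquad r=d-c(k-1),\qquad \theta=r/c,\qquad a=\alpha(G[N_1]),$$

where $\alpha$ is the independence number.

Agra, Doostmohammadi and de Souza [1] studied $X$ as a relaxation of maritime inventory routing problems. They derived lifted, residual and conflict MIR inequalities. Once $c$ and $k$ are fixed, each of these has coefficients affine in $r$ and is valid for every $r$. Their Example 3.5 also lists some facets that belong to none of their families. Example 2.1 below shows that three of those are valid only because $r\ge c/2$. This suggests asking at which remainders the facial structure of $P$ can change.

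The *tight family* of a facet that involves $s$ consists of the independent sets of $G$ that give a point of $X$ on that facet.

**Definition 1.1.** A non-integer ratio $\delta$ is *critical* for $(G,N_1)$ if $P$ has a facet involving $s$ whose tight family is not the tight family of such a facet for any other ratio in $(k-1,k)$.

A node is *simplicial* if its neighbors form a clique.

**Theorem 1.1.** *Let $a$ be a positive integer and let $\delta>0$ be a non-integer.*

*(i) The ratio $\delta$ is critical for some pair $(G,N_1)$ with $\alpha(G[N_1])=a$ if and only if $\delta$ is rational and $1<\delta<a-1$.*

*(ii) It is critical for some such pair with $G$ chordal if and only if $\delta$ is rational and $2<\delta<a-2$. In that case $G$ can be taken to be an interval graph.*

*(iii) A graph $H$ is chordal if and only if no graph obtained from $H$ by successively adding simplicial nodes has a critical ratio below $2$, for any choice of $N_1$.*

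*(iv) For fixed $k\ge3$, the largest number of critical ratios in $(k-1,k)$ of an interval graph on $n$ nodes is $2^{\Theta(n)}$.*

Inequalities that are affine in $r$ and valid for every $r$ describe $P$ exactly when $(k-1,k)$ contains no critical ratio (Proposition 2.2). Theorem 1.1 therefore locates the limit of the approach of [1]. Interval graphs are the natural model for conflicts in time. For them, such inequalities always suffice when $d\le 2c$, and they may fail as soon as $d>2c$.

The question does not appear to have been studied before. Dependence on the size of a remainder is familiar when the integer variables have different coefficients, as in two-step MIR inequalities [3]. In (1) it is caused by the conflicts alone.

The closest technical work concerns a single value of $d$. For chordal graphs, dynamic programming gives a compact extended formulation in the manner of [10]. Padmanabhan and Natarajan [11] use such formulations to bound tail probabilities of Bernoulli sums with prescribed marginals on a tree. The new point in Section 3 is that one distribution is optimal for all $d\le 2c$ at once. This recalls the simultaneously saturated chain partitions of Greene and Kleitman [7], and part (iii) recalls Vorob'ev's characterization of acyclic marginal problems [12]. Neither result is used here. The constructions of Section 4 follow the known idea of encoding linear equations in flow and transportation problems [4, 9].

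Section 2 gives tests for criticality. Section 3 treats chordal graphs and proves part (iii). Section 4 constructs graphs with prescribed critical ratios and completes the proof. Section 5 concludes.

## 2. Basic polyhedral results

From now on $s$ is rescaled so that $c=1$, and the hull is denoted by $P(\delta)$. Independent sets are identified with their incidence vectors. Put $t(I)=|I\cap N_1|$ and $g_\delta(j)=\min\{j,\delta\}$, and let $[\,\cdot\,]$ be the indicator of a condition.

The facets of $P(\delta)$ that do not involve $s$ are those of $P_{VP}$ [1, Proposition 2.5]. Every other facet has the form $s\ge\delta-u(x)$ with $u$ affine. Such an inequality is valid if and only if $u(I)\ge g_\delta(t(I))$ for all independent sets $I$. The function $u$ is then called a *$\delta$-majorant*, and $\mathcal T(u)$ is the family of sets for which equality holds. A majorant defines a facet if and only if $\mathcal T(u)$ affinely spans $\mathbb R^N$.

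A *decomposition* of $x\in P_{VP}$ is a probability distribution on the independent sets with mean $x$. Let $F_\delta(x)$ be the maximum of $\mathbb E\,g_\delta(t(I))$ over all decompositions of $x$. Then $F_\delta$ is concave and

$$P(\delta)=\{(s,x): x\in P_{VP},\ s\ge\delta-F_\delta(x)\}.$$

By duality, $F_\delta(x)$ is the minimum of $u(x)$ over all $\delta$-majorants, and a facet-defining majorant attains it. A decomposition and a majorant $u$ are both optimal if and only if the decomposition is supported on $\mathcal T(u)$.

For integers $j\ge0$,

$$g_\delta(j)=g_{k-1}(j)+\theta\,[j\ge k]=(1-\theta)g_{k-1}(j)+\theta g_k(j).\tag{2}$$

Thus the value of a decomposition is affine in $\delta\in[k-1,k]$, with slope $\Pr(t(I)\ge k)$. Consequently $\delta\mapsto F_\delta(x)$ is convex and piecewise linear on this interval.

**Proposition 2.1.** *For a non-integer $\delta$, the following are equivalent.*

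*(i) The ratio $\delta$ is critical.*

*(ii) For some $\delta$-majorant $u$, no affine function agrees with $[t(I)\ge k]$ on $\mathcal T(u)$.*

*(iii) For some $x\in P_{VP}$, the function $\delta'\mapsto F_{\delta'}(x)$ has a breakpoint at $\delta$.*

*The majorant in (ii) can be taken to be facet-defining.*

*Proof.* Suppose that $u$ defines a facet and that an affine function $\dot u$ agrees with $[t(I)\ge k]$ on $\mathcal T(u)$. By (2), for small $|\varepsilon|$ the function $u+\varepsilon\dot u$ is a $(\delta+\varepsilon)$-majorant with the same tight family. Hence (i) implies (ii), with $u$ facet-defining.

If (ii) holds, some affine dependence among the sets of $\mathcal T(u)$ is not satisfied by $[t(I)\ge k]$. After scaling, its positive and negative parts are two decompositions of the same point. Both are optimal at $\delta$ and their slopes differ, which gives (iii).

If (iii) holds, then $x$ has two optimal decompositions with different slopes. Take a facet-defining $u$ with $u(x)=F_\delta(x)$. Both decompositions are supported on $\mathcal T(u)$. Suppose that a $\delta'$-majorant $u'$, with $\delta'\in(k-1,k)\setminus\{\delta\}$, has the same tight family. Then $(u'-u)/(\delta'-\delta)$ agrees with $[t(I)\ge k]$ on $\mathcal T(u)$. The two slopes would then be equal, a contradiction. Hence (i) holds. $\square$

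Call an inequality *uniform* if its majorant is $(1-\theta)u_0+\theta u_1$, where $u_0$ is a $(k-1)$-majorant and $u_1$ is a $k$-majorant. By (2) and continuity, these are exactly the inequalities that are affine in $\theta$ and valid for all $\theta\in(0,1)$. For instance, the MIR inequality has $u_0=k-1$ and $u_1=x(N_1)$.

**Proposition 2.2.** *(i) Let $\delta\in(k-1,k)$. The uniform inequalities and the constraint $x\in P_{VP}$ describe $P(\delta)$ if and only if $(k-1,k)$ contains no critical ratio.*

*(ii) On an open subinterval of $(k-1,k)$ without critical ratios, the tight families of the facets are constant, and the coefficients of the facets are affine in $\delta$.*

*Proof.* (i) The uniform inequalities express $s\ge\delta-(1-\theta)F_{k-1}(x)-\theta F_k(x)$. A convex function meets its chord at an interior point if and only if it is affine. Now apply Proposition 2.1(iii).

(ii) Let $u$ define a facet at a point $\delta$ of the subinterval, and let $\dot u$ be an affine function that agrees with $[t(I)\ge k]$ on $\mathcal T(u)$. A decomposition supported on $\mathcal T(u)$ is optimal at $\delta$. Since the optimal value is affine on the subinterval, that decomposition is optimal at each of its points $\delta'$.

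Thus $F_{\delta'}=u+(\delta'-\delta)\dot u$ on the full-dimensional set $\operatorname{conv}\mathcal T(u)$. By concavity of $F_{\delta'}$, the right-hand side is a $\delta'$-majorant. It defines a facet whose tight family contains $\mathcal T(u)$. Exchanging $\delta$ and $\delta'$ shows that the two families are equal. $\square$

**Proposition 2.3.** *Every critical ratio is rational and lies in $(1,a-1)$.*

*Proof.* Take a facet-defining $u$ as in Proposition 2.1(ii). There are $n+2$ sets $I\in\mathcal T(u)$ for which the matrix with rows $(1,I,[t(I)\ge k])$ has a nonzero determinant $D$. Replacing the last column by $g_\delta(t(I))=u(I)$ makes the matrix singular. By (2), $\theta D$ is an integer, so $\delta$ is rational.

If $k=1$, then $[t\ge k]=g_\delta(t)/\theta$. If $k=a$, then $[t\ge k]=(t-g_\delta(t))/(1-\theta)$. If $k>a$, then $[t\ge k]=0$. In each case the indicator is affine on every tight family. Therefore $2\le k\le a-1$. $\square$

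For constructions it is convenient to use the slack of the MIR inequality,

$$h_\delta(j)=\max\{(1-\theta)(k-1-j),\ 0,\ \theta(j-k)\}=\delta+\theta(j-k)-g_\delta(j).$$

**Lemma 2.1.** *Let $\delta$ be a non-integer, let $\Phi$ be a face of $P_{VP}$, and let $\ell$ be an affine function with $\ell(I)\le h_\delta(t(I))$ for all independent sets in $\Phi$. Let $\mathcal T$ be the family of those for which equality holds. Then $\delta$ is critical under either of the following conditions.*

*(i) The function $[t(I)\ge k]$ is not affine on $\mathcal T$.*

*(ii) For some $\delta'\in(k-1,k)$, the function $h_{\delta'}(t(I))$ is not affine on $\mathcal T$.*

*Proof.* Add to $\delta+\theta(x(N_1)-k)-\ell(x)$ a large multiple of the slack of an inequality defining $\Phi$. The result is a majorant with tight family $\mathcal T$, so (i) suffices by Proposition 2.1. Condition (ii) implies (i), because

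$$h_{\delta'}(j)-h_\delta(j)=(\delta'-\delta)(j-k+1-[j\ge k]).\qquad\square$$

**Corollary 2.1.** *If $\delta$ is critical and an isolated node is added to $G$ and to $N_1$, then both $\delta$ and $\delta+1$ are critical for the new pair. If the node is added outside $N_1$, then $\delta$ remains critical.*

*Proof.* Take $u$ as in Proposition 2.1(ii) and put $\ell=\delta+\theta(x(N_1)-k)-u$ on the original variables. Apply Lemma 2.1(i) to the faces on which the new variable equals $0$ or $1$, using $h_{\delta+1}(j+1)=h_\delta(j)$. $\square$

**Example 2.1.** Consider Example 3.5 of [1] in its original scale, where $c=9$, $d=14$, $r=5$ and $N_1=\{1,\dots,6\}$. The facet (I39), which belongs to none of the families of [1], is the case $r=5$ of

$$s+cx_1+(c-r)x_3+cx_4\ge(c-r)x_7+rx_8+rx_9.\tag{3}$$

Let $d=c+r$ vary. At an independent set, with $s$ minimal, the slack of (3) is $Ar+B(c-r)$, for integers $A\ge-2$ and $B\ge-1$ that do not depend on $r$. For such integers, $5A+4B\ge0$ implies $A+B\ge0$, and $5A+4B=0$ implies $A=B=0$. So (3) is valid at $r=c/2$, and the tight sets of (I39) determine (3) for every $r$.

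The independent set $\{5,7\}$ has slack $2r-c$. Hence (3) is invalid for $r<c/2$ and gains a tight set at $r=c/2$, and the ratio $3/2$ is critical. The same argument applies to (I40) and (I41), with the sets $\{6,9\}$ and $\{2,8\}$. (The remaining unexplained inequality, (I42), seems to be misprinted: it is violated by $\{7,8,9\}$ with $s=14$.)

## 3. Chordal conflict graphs

The following standard facts are used [6]. A chordal graph has a tree decomposition whose bags are cliques, and each of its cliques lies in some bag. Chordal graphs are perfect, and they remain chordal when a simplicial node is added.

### 3.1. Label inequalities

Let $G$ be chordal, and fix such a decomposition $(K_v)$ with root $\rho$. Let $S_v$ be the intersection of $K_v$ with the bag of its parent, with $S_\rho=\emptyset$.

A *state* of a clique is a subset of it with at most one element. An independent set is the same as a choice of one state in each bag such that adjacent choices agree on the sets $S_v$. For a state $A$ of $K_v$, put $\chi_{v,A}(x)=x_i$ if $A=\{i\}$, and $\chi_{v,A}(x)=1-x(K_v)$ if $A=\emptyset$. Then $\chi_{v,A}(I)=[I\cap K_v=A]$.

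A *load* is a function $\tau(I)=\sum_v\tau_v(I\cap K_v)$ in which every $\tau_v$ takes nonnegative integer values. Two loads are needed. The first is $t$, obtained by assigning each node of $N_1$ to one bag. The second is $a-t$: by perfection $N_1$ splits into $a$ cliques, and $a-t(I)$ counts those that $I$ misses. Majorants for $\tau$ and the function $F^\tau_\delta$ are defined as before, with $\tau$ in place of $t$.

A *labelling* $\psi$ assigns an eventually constant function $\psi_{v,B}:\mathbb Z_+\to\mathbb R$ to every $v$ and every state $B$ of $S_v$. With $w$ ranging over the children of $v$, define

$$\kappa_{v,A}=\max_{(j_w)}\Big\{\psi_{v,A\cap S_v}\Big(\tau_v(A)+\sum_w j_w\Big)-\sum_w\psi_{w,A\cap S_w}(j_w)\Big\},\qquad u_\psi=\sum_{v,A}\kappa_{v,A}\,\chi_{v,A},\tag{4}$$

where the $j_w$ are nonnegative integers. Take $j_w$ to be the load of $I$ in the subtree of $w$ and sum over $v$. The terms telescope, and give

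$$u_\psi(I)\ge\psi_{\rho,\emptyset}(\tau(I)).\tag{5}$$

A *shift* is a function $j\mapsto g_\delta(j+m)-b$ with $m\in\mathbb Z_+$ and $b\in\mathbb R$. The next lemma applies generalized conjugation to the value functions of the usual dynamic program.

**Lemma 3.1.** *For every $\delta$-majorant $u$ for $\tau$, there is a labelling $\psi$ with $u_\psi\le u$ on $P_{VP}$ such that the root label is $g_\delta$, and every label is a maximum of shifts and vanishes at $0$.*

*Proof.* Write $u(I)=\sum_vu_v(I\cap K_v)$. Let $\phi_{v,B}(j)$ be the minimum of this sum over the subtree of $v$, taken over consistent states that induce $B$ on $S_v$ and have total load $j$. It is $+\infty$ if there are none. Since $u$ is a majorant, $g_\delta\le\phi_{\rho,\emptyset}$.

Let $\psi_{\rho,\emptyset}=g_\delta$. For $v\neq\rho$, let $\psi_{v,B}$ be the pointwise supremum of the shifts that lie below $\phi_{v,B}$. There are only finitely many distinct functions $g_\delta(\cdot+m)$, and $\phi_{v,B}$ is finite on a nonempty finite set. So this supremum is a maximum of finitely many shifts.

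Fix $(v,A)$ and a shift $\gamma\le\phi_{v,A\cap S_v}$. Combining choices in the subtrees of the children gives

$$\gamma\Big(\tau_v(A)+\sum_wj_w\Big)\le u_v(A)+\sum_w\phi_{w,A\cap S_w}(j_w)\quad\text{for all }(j_w).$$

Fix all the $j_w$ but one. Unless one of the fixed terms is infinite, the inequality says that a certain shift lies below the remaining function $\phi_{w,A\cap S_w}$. That function can therefore be replaced by $\psi_{w,A\cap S_w}$. Doing this for each child in turn, and then maximizing over $\gamma$, yields $\kappa_{v,A}\le u_v(A)$. Hence $u_\psi\le u$ on $P_{VP}$.

Finally, adding a constant to a non-root label does not change $u_\psi$, since its contributions at $v$ and at the parent of $v$ cancel. So every label can be made to vanish at $0$. $\square$

### 3.2. The case $c<d<2c$

**Theorem 3.1.** *If $G$ is chordal, $\tau$ is a load and $0<\theta<1$, then*

$$F^\tau_{1+\theta}=(1-\theta)F^\tau_1+\theta F^\tau_2\quad\text{on }P_{VP}.$$

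*Proof.* The inequality "$\le$" follows from (2). For the converse, take a $(1+\theta)$-majorant $u$ and the labelling $\psi$ of Lemma 3.1.

*Splitting the labels.* Every shift is constant from $j=2$ on, and its first two increments are $(1,\theta)$, $(\theta,0)$ or $(0,0)$. So every label is constant from $j=2$ on, and has increments $\eta_1\in[0,1]$ and $\eta_2\in[0,\theta]$. If $\eta_1>\theta$, then the maximum at $j=1$ is attained by a shift of the first kind, and hence $\eta_2=\theta$.

For each label put

$$e=(\eta_1-\theta)^+,\qquad \psi'=e\,g_1,\qquad \psi''=\psi-\psi'.$$

Both increments of $\psi''$ lie in $[0,\theta]$. Therefore

$$\psi''(i+j)-\psi''(i)\le\theta g_2(j)\ \text{ for all }i,j,\qquad\text{and}\qquad e>0\ \Rightarrow\ \psi''=\theta g_2.\tag{6}$$

The root labels of $\psi'$ and $\psi''$ are $(1-\theta)g_1$ and $\theta g_2$.

*Splitting the coefficients.* Fix $(v,A)$, and omit the states from the subscripts. Let $D'$ and $D''$ be the expressions maximized in (4) for $\psi'$ and $\psi''$. The expression for $\psi$ is $D'+D''$. It is shown next that $D'$ and $D''$ have a common maximizer.

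By (6), resetting $j_w$ to $0$ for a child with $e_w>0$ does not decrease $D''$. So $D''$ has a maximizer $j^*$ with $j^*_w=0$ whenever $e_w>0$. Moreover,

$$D'(j)=e_v\,g_1\Big(\tau_v(A)+\sum_wj_w\Big)-\sum_we_w\,g_1(j_w)\le e_v.$$

If $e_v=0$ or $\tau_v(A)+\sum_wj^*_w\ge1$, then $D'(j^*)=e_v$, and $j^*$ is a common maximizer.

Otherwise $e_v>0$, $\tau_v(A)=0$ and $j^*=0$, so the maximum of $D''$ is $0$. By (6), the value of $D''$ at the unit vector of a child $w$ is $\theta-\psi''_w(1)\ge0$. Thus the zero vector and all unit vectors maximize $D''$. One of these vectors also maximizes $D'$.

It follows that $u_\psi=u_{\psi'}+u_{\psi''}$. By (5), $u_{\psi'}/(1-\theta)$ is a $1$-majorant and $u_{\psi''}/\theta$ is a $2$-majorant. Hence $u\ge(1-\theta)F_1^\tau+\theta F_2^\tau$ on $P_{VP}$. Minimizing over $u$ completes the proof. $\square$

**Corollary 3.1.** *If $G$ is chordal, then every critical ratio lies in $(2,a-2)$.*

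*Proof.* By Proposition 2.3, only the intervals $(1,2)$ and $(a-2,a-1)$ need to be excluded. On the first, $F_\delta(x)$ is affine in $\delta$ by Theorem 3.1 with $\tau=t$. On the second, use the identity $g_\delta(t)=t+\delta-a+g_{a-\delta}(a-t)$. It gives

$$F_\delta(x)=x(N_1)+\delta-a+F^{\,a-t}_{a-\delta}(x),\tag{7}$$

which is affine in $\delta$ by Theorem 3.1 with $\tau=a-t$. Now apply Proposition 2.1. $\square$

The theorem also settles a special case of the multi-row problem raised in the conclusion of [1].

**Corollary 3.2.** *Let $G$ be chordal. Every $x\in P_{VP}$ has a decomposition that is optimal for all $\delta\in[0,2]$ simultaneously. Consequently, for any number of rows $s_i+x(N_1)\ge\delta_i$, $s_i\ge0$, with the same set $N_1$ and all $\delta_i\in[0,2]$, the convex hull of the joint set is the intersection of the single-row hulls.*

*Proof.* By (2) and Theorem 3.1, a decomposition that is optimal for $\delta=3/2$ is optimal for $\delta=1$ and for $\delta=2$. By (2), it is then optimal on all of $[0,2]$. It attains the smallest value of every $s_i$ at once. $\square$

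### 3.3. The case $d=c$

One end of the interpolation can be made explicit. The description below is in the tradition of Hunter's bound on the probability of a union [8]. For prescribed marginals on a tree, Fromer and Globerson [5] determine the least probability of a single assignment. On chains, Wald and Globerson [13] compute the largest probability of a product event by a maximum flow.

Let $U$ be a set of pairs $(v,B)$, with $B$ a state of $S_v$, that contains $(\rho,\emptyset)$. Let $\partial U$ consist of the pairs $(v,A)$, with $A$ a state of $K_v$, that satisfy both of the following conditions:

- $(v,A\cap S_v)\in U$;
- $\tau_v(A)>0$, or $(w,A\cap S_w)\notin U$ for some child $w$ of $v$.

**Proposition 3.1.** *If $G$ is chordal, $\tau$ is a load and $x\in P_{VP}$, then*

$$F_1^\tau(x)=\min_U\sum_{(v,A)\in\partial U}\chi_{v,A}(x).$$

*The minimum can be found by one minimum cut computation.*

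*Proof.* For $\delta=1$, the labels of Lemma 3.1 are $e\,g_1$ with $0\le e\le1$, and $e=1$ at the root. For such labels, $\kappa_{v,A}=e_v$ if $\tau_v(A)>0$, and $\kappa_{v,A}=\max\{0,\max_w(e_v-e_w)\}$ otherwise. In both cases $\kappa_{v,A}$ is the measure of the set of $\lambda\in[0,1)$ with $(v,A)\in\partial U_\lambda$, where $U_\lambda=\{e>\lambda\}$. So $u_\psi$ is an average of the stated sums. Conversely, each sum comes from a labelling with $e\in\{0,1\}$, and is a majorant by (5).

For the last claim, use two disjoint sets of network nodes, one for the states of the bags and one for the states of the sets $S_v$. Join $(v,A)$ to $(v,A\cap S_v)$ by an arc of capacity $\chi_{v,A}(x)$. Add infinite arcs into $(v,A)$ from each $(w,A\cap S_w)$, and from a source if $\tau_v(A)>0$. The sink is the state of $S_\rho$. The cheapest cut whose sink side contains exactly the pairs $(v,B)\in U$ has the stated value. $\square$

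For a perfect graph, $P_{VP}$ is described by the clique and nonnegativity inequalities [2]. So Proposition 3.1 gives a complete linear description of $P$ for chordal graphs when $d=c$. By (7) and the identity $F^\tau_\lambda=\lambda F^\tau_1$ for $0\le\lambda\le1$, it also does so when $a-1\le\delta\le a$.

### 3.4. Graphs with a hole

**Proposition 3.2.** *If $H$ is not chordal, then one can add at most five simplicial nodes to $H$ and choose $N_1$ so that $3/2$ is critical.*

*Proof.* Let $1,2,\dots,m$ be an induced cycle of $H$ with $m\ge4$, and let $m^*$ be the largest even number not exceeding $m$. Add nodes as follows.

- Add $b$, adjacent to $1$, and $b'$, adjacent to $3$ and $4$.
- If $m$ is even, add $z$, adjacent to $4$, and put $K=\{z\}$. If $m$ is odd, put $K=\{m,1\}$.
- Add $f$ and $f'$, each with neighborhood $K$.

Let $N_1=\{2,b,b',f,f'\}$. Let $\Phi$ be the face on which the nodes of $H$ outside the cycle are unused and

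$$x_i+x_{i+1}=1\quad(4\le i<m^*),\qquad x_f+x(K)=x_{f'}+x(K)=1,$$

together with $x_4+x_z=1$ if $m$ is even. On $\Phi$ one has $x_{m^*}=x_4$, and every coordinate is an affine function of those indexed by $1,2,3,4,b,b',f$.

Take $\ell=\tfrac12(x_1+x_2+x_3+x_4-1)$. The function $h_{3/2}$ vanishes at $1$ and $2$, equals $\tfrac12$ at $0$ and $3$, and is larger beyond $3$. To verify $\ell\le h_{3/2}(t)$ on $\Phi$, it suffices to consider independent sets that contain two of the nodes $1,2,3,4$.

If these nodes are $1,3$ or $1,4$, then no node of $N_1$ is used, so $t=0$. The pair $1,4$ can occur only for odd $m$. If they are $2,4$, then $x(K)=0$, so $f$ and $f'$ are used and $t\ge3$. The inequality holds in every case.

Now consider the following independent sets of $\Phi$, listed by their elements among $1,2,3,4,b,b',f$:

$$\{1,3\},\ \{4,f\},\ \{2,b\},\ \{2,b'\}\qquad\text{and}\qquad\{2,4,f\},\ \{3,b\},\ \{1,b'\},\ \{2\}.$$

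Their values of $t$ are $0,2,2,2$ and $3,1,1,1$, and all eight are tight. The two groups have the same sum of incidence vectors. However, $t\ge2$ holds three times in the first group and only once in the second. Lemma 2.1(i) applies. $\square$

Corollary 3.1 and Proposition 3.2 prove Theorem 1.1(iii).

## 4. Graphs with prescribed critical ratios

Throughout this section $\theta=p/q$, for integers $0<p<q$. Both constructions force the equation

$$p(1-\theta')=(q-p)\theta',\tag{8}$$

whose only solution is $\theta'=\theta$.

### 4.1. General graphs

**Proposition 4.1.** *The ratio $1+p/q$ is critical for some pair $(G,N_1)$ with $a=3$.*

*Proof.* For $\delta'=1+\theta'$, the values of $h_{\delta'}$ at $0,1,2,3$ are $1-\theta',0,0,\theta'$. Start with the equations

$$\zeta+\zeta+\zeta=h_{\delta'}(1),\qquad \xi+\zeta+\zeta=h_{\delta'}(3),\qquad \eta+\zeta+\zeta=h_{\delta'}(0).$$

They say that $\zeta=0$, $\xi=\theta'$ and $\eta=1-\theta'$. Equations of the form $\xi_1+\xi_2+\xi_3=h_{\delta'}(1)$ express negation and addition. With auxiliary variables, use them to impose $p\eta=(q-p)\xi$. The resulting system is solvable if and only if (8) holds. Each equation has three terms and a right-hand side $h_{\delta'}(j)$.

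Build the complement of $G$ as follows.

- Each variable gives a node outside $N_1$.
- Each equation with right-hand side $h_{\delta'}(j)$ gives a triangle of three new nodes, one for each term. Exactly $j$ of them are in $N_1$.
- Each term gives two further adjacent nodes, exactly one of them in $N_1$. Both are joined to the node of the term and to the node of its variable.

This graph has no $K_4$. Its triangles are one for each equation and two auxiliary ones for each term. They are the independent sets in the face $x(N)=3$ of $P_{VP}$. Auxiliary triangles have $t\in\{1,2\}$, and the second equation shows that $a=3$.

Take a solution of the system for $\theta$. Give the node of each variable, and the nodes of its terms, the value of that variable. Give the two further nodes of a term the negative of this value and $0$. The linear function $\ell$ with these coefficients equals $h_{1+\theta}(t)$ on every triangle.

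Suppose that an affine function equals $h_{\delta'}(t)$ on every triangle. It may be taken to be linear, since $x(N)=3$. The auxiliary triangles force each term to have the same coefficient as its variable. The coefficients then solve the system for $\theta'$, so $\theta'=\theta$. Lemma 2.1(ii) applies. $\square$

### 4.2. Interval graphs

**Proposition 4.2.** *For every $m\ge1$ there is a pair $(G,N_1)$, with $G$ an interval graph on $O(m)$ nodes and $a=5$, for which all ratios $2+p/q$ with $0<p<q\le2^m$ are critical.*

*Proof.* The nodes of $G$ will be the arcs of an acyclic network that depends only on $m$. The arc weights, which define $\ell$, depend on $p$ and $q$. Write $h=h_{2+\theta}$.

*Step 1: the graph.* The network has an origin $o$, a destination $o'$, and two further kinds of nodes, called *junctions* and *links*.

- An *entry of load* $i\in\{0,1,2,3\}$ is a path of three arcs from $o$ to a junction or a link. Its first $i$ arcs are in $N_1$.
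- An *exit of load* $j\in\{0,1,2\}$ is a path of two arcs from a junction to $o'$. Its first $j$ arcs are in $N_1$.
- Each link has arcs to two junctions. These arcs are not in $N_1$.

Place the network nodes at distinct points of the real line in this order: $o$, the first inner nodes of the entries, their second inner nodes, the links, the junctions, the inner nodes of the exits, and $o'$. Each arc becomes the open interval between its ends, and $G$ is the intersection graph of these intervals.

The independent sets whose total length equals the distance from $o$ to $o'$ are exactly the $o$–$o'$ paths, called *routes*. They form a face $\Phi$ of $P_{VP}$. The first, second and third arcs of the entries, and the first and second arcs of the exits, form five cliques that cover $N_1$. Thus $a\le5$. Equality holds because some junction below has an entry of load $3$ and an exit of load $2$.

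*Step 2: junctions.* Every junction has one exit of each load $j=0,1,2$, of weight $w_j$. It has one entry of weight $\phi_i$ for each load $i$ allowed by its type. The differences $y_i=\phi_{i-1}-\phi_i$ are its *drops*. The three types are as follows.

| type | entry loads | drops | base pairs $(i,j)$ |
|---|---|---|---|
| low | $0,1,2$ | $y_1,y_2\in[0,1-\theta]$ | $i+j=2$ |
| high | $1,2,3$ | $y_2,y_3\in[-\theta,0]$ | $i+j=3$ |
| mixed | $0,1,2,3$ | $y_1\in[0,1-\theta]$, $y_2=0$, $y_3\in[-\theta,0]$ | $(0,2),(1,1),(2,1),(3,0)$ |

Given the drops, choose the $\phi_i$ accordingly, and put $w_j=-\phi_i$ for each base pair. The slack $\sigma(i,j)=h(i+j)-\phi_i-w_j$ then vanishes on the base pairs, and

$$\sigma(i,j)-\sigma(i-1,j)=\begin{cases}y_i-(1-\theta)&\text{if }i+j\le2,\\ y_i&\text{if }i+j=3,\\ y_i+\theta&\text{if }i+j\ge4.\end{cases}\tag{9}$$

For fixed $j$, the ranges in the table show that $\sigma(i,j)$ is nonincreasing in $i$ up to a base pair and nondecreasing after it. Hence $\sigma\ge0$. Every entry belongs to a base pair, so it lies on a tight route.

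Suppose that $y_i$ equals $1-\theta$, $0$ or $-\theta$, and take $j=2-i$, $3-i$ or $4-i$, respectively. One of $(i-1,j)$ and $(i,j)$ is a base pair, and by (9) both are tight. Such a drop is called *pinned*.

*Step 3: links.* Suppose that junctions $J$ and $J'$ have the same value of $\phi_i-\phi_{i'}$. A link of type $[i,i']$ between them has two entries, of loads $i$ and $i'$ and of weights $\phi_i(J)$ and $\phi_{i'}(J)$. Its arc to $J$ has weight $0$, and its arc to $J'$ has weight $\phi_i(J')-\phi_i(J)$.

A route through the link has the same load and weight as the route that enters the same junction directly, with the same entry load, and uses the same exit. Let $\ell$ be the total weight. It follows that $\ell\le h(t)$ on $\Phi$.

Now let $\theta'\in(0,1)$, and let $\ell'$ be an affine function that equals $h_{2+\theta'}(t)$ on all tight routes. It may be taken to be linear, since total length is constant on $\Phi$. It gives new weights, and therefore new drops, with two properties.

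- **(P)** A drop pinned at $1-\theta$, $0$ or $-\theta$ becomes $1-\theta'$, $0$ or $-\theta'$, respectively. To see this, subtract the equations of its two tight routes.
- **(L)** Two junctions joined by a link of type $[i,i']$ still have the same value of $\phi_i-\phi_{i'}$. Indeed, compare a tight direct route with its copy through the link. The new entry weight at either junction equals the new entry weight at the link plus the new weight of the connecting arc.

*Step 4: multiplying by a dyadic number.* Given bits $\beta_1,\dots,\beta_m$, put $\lambda_0=0$ and $\lambda_\nu=(\lambda_{\nu-1}+\beta_\nu)/2$. Then $\lambda_m$ can be any multiple of $2^{-m}$ in $[0,1)$.

With $L=1-\theta$, create for $\nu=1,\dots,m$ four low junctions with drops

$$J^1_\nu:\ L(\lambda_{\nu-1},\beta_\nu),\qquad J^2_\nu:\ L(\lambda_\nu,\lambda_\nu),\qquad J^3_\nu:\ L(\lambda_\nu,0),\qquad J^4_\nu:\ L(0,\lambda_\nu).$$

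Add the following links, whose required equalities clearly hold:

- type $[0,2]$ between $J^1_\nu$ and $J^2_\nu$, and between $J^3_\nu$ and $J^4_\nu$;
- type $[0,1]$ between $J^2_\nu$ and $J^3_\nu$, and, for $\nu\ge2$, between $J^2_{\nu-1}$ and $J^1_\nu$;
- type $[1,2]$ between $J^2_\nu$ and $J^4_\nu$.

Let $(y,\bar y)$ be the new drops of $J^2_\nu$. By (P) and (L), those of $J^3_\nu$ and $J^4_\nu$ are $(y,0)$ and $(0,\bar y)$, so $y=\bar y$. The second drop of $J^1_\nu$ is pinned. Its first drop is pinned if $\nu=1$, and is copied from $J^2_{\nu-1}$ otherwise. By induction, $y+\bar y=(1-\theta')(\lambda_{\nu-1}+\beta_\nu)$. Hence both new drops of $J^2_m$ equal $(1-\theta')\lambda_m$.

Build a second chain in the same way from high junctions. It has its own bits and final value $\bar\lambda_m$, uses $L=-\theta$, and has all indices of link types increased by one. Both new drops of its junction $\bar J^2_m$ equal $-\theta'\bar\lambda_m$.

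*Step 5: joining the chains.* Choose the bits so that $\lambda_m=p/2^m$ and $\bar\lambda_m=(q-p)/2^m$. Add a mixed junction $M$ with drops

$$\big((1-\theta)\lambda_m,\ 0,\ -\theta\bar\lambda_m\big).$$

These sum to zero, because $\theta=p/q$. Add a mixed junction $O$ with drops $(0,0,0)$. Link $M$ to $J^2_m$ by type $[0,1]$, to $\bar J^2_m$ by type $[2,3]$, and to $O$ by type $[0,3]$.

By (P) and (L), the new drops of $M$ are $(1-\theta')\lambda_m$, $0$ and $-\theta'\bar\lambda_m$, and they sum to zero. This is equation (8), so $\theta'=\theta$. By Lemma 2.1(ii), the ratio $2+\theta$ is critical. The network has $O(m)$ arcs and does not depend on $p$ or $q$. $\square$

### 4.3. Counting critical ratios

**Proposition 4.3.** *An interval graph on $n$ nodes has at most $2^{O(kn)}$ critical ratios in $(k-1,k)$.*

*Proof.* Represent $G$ by intervals with distinct endpoints. Form a network on the endpoints, with one arc for each interval and an idle arc between consecutive endpoints. Paths from the first endpoint $o$ to the last endpoint $o'$ correspond to independent sets. Write $u=u_0+\sum_iu_ix_i$, and put $u_e=0$ for idle arcs.

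By shortest path duality, $u$ is a $(k-1+\theta')$-majorant, for $0\le\theta'\le1$, if and only if there are potentials $\pi(v,j)$, $0\le j\le k$, such that

$$\pi(o,0)\le u_0,\qquad \pi(o',j)\ge g_{k-1}(j)+\theta'[j=k],$$

$$\pi\big(w,\min\{k,\,j+[e\in N_1]\}\big)\le\pi(v,j)+u_e\quad\text{for every arc }e=(v,w).$$

Together with $0\le\theta'\le1$, this system defines a polyhedron in the $O(kn)$ variables $(u,\pi,\theta')$. Its right-hand sides are integers, and each row has at most three nonzero coefficients, all equal to $\pm1$.

Let $k-1+\theta$ be critical, and take a tight family as in Proposition 2.1(ii). Requiring $u$ to be tight on this family defines a nonempty face of the polyhedron. On that face $\theta'=\theta$, because two different values would make $[t\ge k]$ affine on the family. Applying Cramer's rule to a minimal face inside it shows that the denominator of $\theta$ divides a nonzero subdeterminant of the system. By Hadamard's inequality this is at most $2^{O(kn)}$, and the bound follows. $\square$

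*Proof of Theorem 1.1.* Necessity in (i) and (ii) is given by Proposition 2.3 and Corollary 3.1.

For sufficiency in (i), note that $2\le k\le a-1$. Start from Proposition 4.1 and add $a-3$ isolated nodes to $N_1$. By Corollary 2.1, $k-2$ of them can be used to raise the critical ratio from $1+\theta$ to $\delta$.

For sufficiency in (ii), note that $3\le k\le a-2$. Start from Proposition 4.2 and add $a-5$ isolated nodes to $N_1$, using $k-3$ of them to raise the ratio. The graph remains an interval graph.

Part (iii) was proved in Section 3.4. For (iv), Proposition 4.2 gives at least $2^m-1$ critical ratios on $O(m)$ nodes. Corollary 2.1 moves them to $(k-1,k)$ and pads the graph to $n$ nodes. Proposition 4.3 gives the upper bound. $\square$

## 5. Conclusion

For each value of $\alpha(G[N_1])$, the ratios $d/c$ at which a facet of $P$ can exist for one remainder only were determined, both for arbitrary and for chordal conflict graphs. On a chordal graph with $c<d<2c$, every facet involving $s$ is a convex combination of an inequality for $d=c$ and one for $d=2c$. For $2c<d<3c$, even an interval graph can pass through exponentially many facial structures, and inequalities valid for all remainders then cannot describe the hull.

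Two questions remain open. The first is to determine the critical ratios of forests. The second is to find a combinatorial description of the facets for chordal graphs when $d=2c$. By Theorem 3.1 and Proposition 3.1, this would complete an explicit description of $P$ for chordal graphs on the whole range $c\le d\le2c$.

## References

[1] A. Agra, M. Doostmohammadi, C.C. de Souza, Valid inequalities for a single constrained 0-1 MIP set intersected with a conflict graph, Discrete Optimization 21 (2016) 42–70.

[2] V. Chvátal, On certain polytopes associated with graphs, Journal of Combinatorial Theory, Series B 18 (1975) 138–154.

[3] S. Dash, O. Günlük, Valid inequalities based on simple mixed-integer sets, Mathematical Programming 105 (2006) 29–53.

[4] J.A. De Loera, S. Onn, All linear and integer programs are slim 3-way transportation programs, SIAM Journal on Optimization 17 (2006) 806–821.

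[5] M. Fromer, A. Globerson, An LP view of the M-best MAP problem, Advances in Neural Information Processing Systems 22 (2009).

[6] M.C. Golumbic, Algorithmic Graph Theory and Perfect Graphs, Academic Press, New York, 1980.

[7] C. Greene, D.J. Kleitman, The structure of Sperner k-families, Journal of Combinatorial Theory, Series A 20 (1976) 41–68.

[8] D. Hunter, An upper bound for the probability of a union, Journal of Applied Probability 13 (1976) 597–603.

[9] A. Itai, Two-commodity flow, Journal of the ACM 25 (1978) 596–611.

[10] R.K. Martin, R.L. Rardin, B.A. Campbell, Polyhedral characterization of discrete dynamic programming, Operations Research 38 (1990) 127–138.

[11] D. Padmanabhan, K. Natarajan, Tree bounds for sums of Bernoulli random variables: A linear optimization approach, INFORMS Journal on Optimization 3 (2021) 23–45.

[12] N.N. Vorob'ev, Consistent families of measures and their extensions, Theory of Probability and its Applications 7 (1962) 147–163.

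[13] Y. Wald, A. Globerson, Robust conditional probabilities, Advances in Neural Information Processing Systems 30 (2017); arXiv:1708.02406.
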